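\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Isotone projections onto simplicial cones and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N\'emeth and Zhang asked for a classification of the pairs of cones $(K,L)$ for which the metric
projection onto $K$ preserves the order defined by $L$. We show that it is algorithmically
impossible even to tell which cones $K$ occur. In a fixed dimension, no algorithm decides whether the
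projection onto a simplicial cone with integer generators is isotone with respect to some proper cone.
Moreover, there are integer simplicial cones for which such an ordering cone exists but cannot be chosen
semialgebraic, and the existence of an ordering cone cannot be expressed by finitely many polynomial
inequalities in the generators.
\end{abstract}

\section{Introduction}

The solutions of the complementarity problem given by a closed convex cone $K\subset\R^d$ and a mapping
$\Phi$ are the fixed points of $P_K\circ(I-\Phi)$, where $P_K$ is the metric projection onto $K$. If
both factors preserve the order of a pointed cone $L$, then a solution can be sought by monotone
iteration. Isac and A.~B.~N\'emeth \cite{IN86,IN90} determined when a proper cone $K$ can itself
serve as $L$: it must be simplicial, and its inner facet normals must have pairwise nonpositive scalar
products. S.~Z.~N\'emeth and Zhang \cite{NZ15} widened the method by letting $L$ differ from $K$. They
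proved that the projection onto any cylinder $\R^p\times C$, with $p\ge1$ and $C$ closed and convex, is
isotone with respect to an extended Lorentz cone. Another cone with this property was studied in
\cite{GNS}.

The paper \cite{NZ15} ends with the proposal to find all pairs $(K,L)$ for which $P_K$ is $L$-isotone.
The first thing to know is which $K$ occur at all. This question is asked explicitly in
\cite[Section~8]{NZ16} and, for proper cones $K$ and $L$, in \cite{NN16}. For a \emph{given} $L$,
isotonicity can be tested on the tangent hyperplanes of $K$ \cite{NN13}. For an unknown $L$,
A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN16} excluded the smooth strictly convex self-dual cones of
dimension at least three, and found a necessary sign condition on the Gram matrix of a simplicial cone.
One might therefore expect a finite criterion, at least in the simplicial case.

We prove that there is none. By Theorem~\ref{tmain}, the existence of a proper cone $L$ is undecidable
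for simplicial cones with integer generators in $\R^d$, for each fixed $d\ge4840$. By
Theorem~\ref{twild}, some of these cones admit such an $L$ but no semialgebraic one. By
Theorem~\ref{tsemi}, the simplicial cones which admit an $L$ do not form a semialgebraic family.

The closest earlier result is Protasov's theorem \cite{Pro} that the existence of a common invariant
cone for four integer matrices is undecidable; see also \cite{RSS} for tractable cases. Our problem
concerns common invariant cones too, but only for the orthogonal projections onto $d$ independent
hyperplanes of $\R^d$. These maps are self-adjoint and each changes a single direction. Any computation
encoded in their products can thus be run backwards, interrupted, or mixed with other computations, and
$L$ has to be invariant under all of this. Most of the paper is devoted to controlling these unintended
products. We borrow two ideas: the matrix encoding of Post's correspondence problem, which goes back to
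Paterson \cite{Pat}, and the uniform bounds for products of projections in \cite{ADW,Mes,GT}.

The paper is organized as follows. Section~2 fixes the terminology and reduces isotonicity to invariance
under facet projections. In Section~3 we study narrow simplicial cones, whose facet projections act
slowly along the axis and quickly across it. In Section~4 we couple five such cones so as to encode two
arbitrary matrices, and show that a negative value of the associated matrix series rules out every
order. Section~5 constructs an order when the series is nonnegative. The undecidability results follow
in Section~6, and Section~7 gives the example behind Theorem~\ref{tsemi}.

\section{Preliminaries}

All spaces are finite-dimensional and Euclidean, and all cones are closed and convex. A cone $L$ is
\emph{pointed} if $L\cap(-L)=\{0\}$, \emph{proper} if it also has nonempty interior, and
\emph{simplicial} if it is generated by a basis. A mapping $P$ is \emph{$L$-isotone} if $y-x\in L$
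implies $Py-Px\in L$.

For $a\ne0$ let $\Pi_a$ be the orthogonal projection onto $a^\perp$. Let $\cA$ be a finite set of nonzero
vectors. An \emph{$\cA$-path} is a sequence $x_0,\dots,x_T$ with $x_k=\Pi_kx_{k-1}$, where $\Pi_k$ is
either some $\Pi_a$ with $a\in\cA$, or the identity (an \emph{idle} step). Its \emph{length} is
$\sum\|x_k-x_{k-1}\|$. A \emph{forced} $\cA$-path, with forcing $(f_k)$, satisfies
$x_k=\Pi_kx_{k-1}+(I-\Pi_k)f_k$ instead. With $R_k=\Pi_T\cdots\Pi_{k+1}$ and $R_T=I$, this gives
\begin{equation}\label{eforced}
 x_T=R_0x_0+\sum_{k=1}^T(R_k-R_{k-1})f_k .
\end{equation}
For any $y$, the vectors $R_k^\top y$, read from $k=T$ down to $k=0$, form an $\cA$-path starting at $y$.

The next lemma is known \cite{ADW,Mes,GT}. We include a proof of the form that we need.

\begin{lemma}\label{lpath}
If $\cA$ spans the space, then there are constants $C$ and $\kappa<1$ such that:
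\begin{enumerate}
 \item Every $\cA$-path has length at most $C\|x_0\|$.
 \item Every product of the $\Pi_a$ in which all $a\in\cA$ occur has norm at most $\kappa$.
 \item Every forced $\cA$-path satisfies $\|x_T-R_0x_0\|\le C\max_k\|f_k\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction on $|\cA|$, for arbitrary $\cA$, that the length is at most
$C(\|x_0\|^2-\|x_T\|^2)^{1/2}$. We may work in the span of $\cA$. Let $C_0$ be valid for all proper
subsets. Call a path a round if it uses every $a\in\cA$ and its last step uses a vector for the first
time. A round from $x$ to $x'$ has length at most $(C_0+1)(\|x\|^2-\|x'\|^2)^{1/2}$. It meets every
$a^\perp$, and $\max_a\dist(x,a^\perp)$ is a norm, so its length is at least a fixed positive multiple of
$\|x\|$. Hence $\|x'\|\le\kappa\|x\|$ for some $\kappa<1$, which is item 2. Any path consists of rounds
followed by a piece that omits some $a$. If there is at least one round, then the length is at most
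$(C_0+1)\|x_0\|/(1-\kappa)$, while $(1-\kappa^2)\|x_0\|^2\le\|x_0\|^2-\|x_T\|^2$. This completes the
induction and proves item 1. For item 3, take the scalar product of \eqref{eforced} with a unit vector
$y$ and apply item 1 to $R_k^\top y$.
\end{proof}

The following is the simplicial case of the criterion in \cite{NN13}.

\begin{lemma}\label{lfacet}
Let $K$ be a simplicial cone and $L$ a cone. Then $P_K$ is $L$-isotone if and only if $\Pi_aL\subset L$
for each facet normal $a$ of $K$. In that case $L$ is invariant under the orthogonal projection onto any
intersection of facet hyperplanes.
\end{lemma}

\begin{proof}
The mapping $P_K$ is continuous and piecewise linear. Its pieces are the orthogonal projections onto the
spans of the faces of $K$, and each is attained on a set with nonempty interior. Adding increments along a
segment, we see that $P_K$ is $L$-isotone if and only if each piece preserves $L$. By
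Lemma~\ref{lpath}(2), each piece is a limit of products of facet projections.
\end{proof}

\section{Narrow simplicial cones}

Call $\cB=\{b_1,\dots,b_N\}$ an \emph{obtuse frame} of an $(N-1)$-dimensional space $F$ if the $b_i$ span
$F$, have sum zero and have pairwise negative scalar products. Every proper subset of $\cB$ is then
linearly independent. Write the points of $\R\times F$ as $(m,n)$ and put $e=(1,0)$. The
\emph{$\eps$-lift} of $\cB$ is the basis $\cA$ of $\R\times F$ formed by the vectors $a_i=(\eps,b_i)$.
For small $\eps>0$, the set $\cA\cup\{-N\eps e\}$ is again an obtuse frame.

\begin{lemma}\label{llift}
There is a constant $C$, depending only on $\cB$, such that for all small $\eps>0$:
\begin{enumerate}
 \item Every point of the cone $\{x:\ip{a}{x}\ge0,\ a\in\cA\}$ satisfies $\|n\|\le C\eps m$. An
 $\cA$-path $(m_k,n_k)$ starting at $e$ stays in this cone, and
 $\eps\|n_k-n_{k-1}\|\le C(m_{k-1}-m_k)$. In particular, $m_k$ is nonnegative and nonincreasing.
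 \item An $(\cA\cup\{e\})$-path starting at $(0,n)$ has length at most $C\|n\|$, and its first coordinate
 has total variation at most $C\eps\|n\|$. Its $k$-th point is within $C\eps\|n\|$ of $(0,\tilde n_k)$,
 where $\tilde n_k$ is the $\cB$-path from $n$ obtained by replacing $\Pi_{a_i}$ with $\Pi_{b_i}$ and
 $\Pi_e$ with an idle step.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The inequalities $\ip{b_i}{n}\ge-\eps m$ imply $\|n\|\le C\eps m$, because the $b_i$ span $F$ and sum
to zero. For $x$ in the cone, $\Pi_{a_i}x=x-\sigma a_i$ with $\sigma\ge0$. This point is in the cone,
since $\ip{a_i}{a_j}<0$ for $j\ne i$. The step changes $m$ by $-\sigma\eps$ and $n$ by $-\sigma b_i$.

2. Let $\Lambda$ be the supremum of the lengths of such paths with $\|n\|=1$. It is finite by
Lemma~\ref{lpath}. Applying item 1 up to the first use of $\Pi_e$, we see that an $(\cA\cup\{e\})$-path
from $e$ has length at most $C/\eps+\Lambda$. So a path from any $x$ has length at most
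$(C/\eps+2\Lambda)\|x\|$. Direct calculation gives
\[
 \Pi_{a_i}(0,n)=(0,\Pi_{b_i}n)+r,\qquad \|r\|\le C\eps\|n-\Pi_{b_i}n\|,
\]
and $\Pi_e(0,n)=(0,n)$. Hence our path is the sum of $(0,\tilde n_k)$ and of paths that start at the
times $l$ from vectors $r_l$. By Lemma~\ref{lpath}(1) for $\cB$, we have $\sum\|r_l\|\le C\eps\|n\|$.
This proves the last assertion. It also gives $\Lambda\le C+C\eps(1+C/\eps+2\Lambda)$, so $\Lambda$ is
bounded as $\eps\to0$. The steps $\Pi_{a_i}$ therefore change the first coordinate by a total of at most
$C\eps\|n\|$. The steps $\Pi_e$ only return it to zero, so they contribute no more than that.
\end{proof}

We now fix a particular frame. Let $p\ge1$ and $H=\R^p\times\R^p$. Take an obtuse frame of $H$ with
rational entries, for instance a perturbed regular simplex. Put $F=\R\times H$ and $\nu=(1,0)\in F$.
From now on, $\cB$ is the obtuse frame of $F$ consisting of the $\theta$-lift of this frame and the vector
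$-(2p+1)\theta\nu$, where $\theta>0$ is a small rational number.

Consider a $\cB$-path from $\nu$. By Lemma~\ref{llift}, the first use of $\Pi_\nu$ leaves a vector of norm
$O(\theta)$, and after it the $\nu$-coordinate has total variation $O(\theta^2)$. Moreover, no vector of
$\cB$ is orthogonal to $\nu$. Thus we can fix $\theta$ and $c_0\in(0,1/2)$ with the following property.

\begin{quote}
(Q) Along a $\cB$-path from $\nu$, the $\nu$-coordinate is nonnegative and nonincreasing up to the first
use of $\Pi_\nu$, which makes it zero. Its total variation after that is at most $1/100$. From the first
nonidle step on, it is at most $1-c_0$.
\end{quote}

Let $\Omega$ be the closed convex hull of the vectors $\pm Q\nu$, where $Q$ runs over all products,
including the empty one, of the $\Pi_b$ with $b\in\cB$. It lies in the unit ball of $F$.

\begin{lemma}\label{lkernel}
Let $n_0,\dots,n_T$ be a $\cB$-path with $n_0\in\Omega$. Let $y_T,\dots,y_0$ be a $\cB$-path with
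$y_T=\nu$, whose first nonidle step leads from $y_l$ to $y_{l-1}$. Put $q_k=\ip{\nu}{y_k}$. If some step
between $n_0$ and $n_l$ is nonidle, then
\[
 \sum_{k=1}^T(q_k-q_{k-1})(1-\ip{\nu}{n_k})\ge c_0^2/2 .
\]
\end{lemma}

\begin{proof}
The sum is affine in $n_0$, so we may assume $n_0=\pm Q\nu$. By (Q), the numbers
$d_k=1-\ip{\nu}{n_k}$ satisfy $0\le d_k\le3d_{k'}$ for $k\le k'$, and $d_l\ge c_0$. The term with $k=l$
is therefore at least $c_0^2$. If the second path never uses $\Pi_\nu$, then all terms are nonnegative.
Otherwise let its first use lead from $y_i$ to $y_{i-1}$. The weights $q_k-q_{k-1}$ with $k\ge i$ are
nonnegative and sum to $1$. So the corresponding terms have a sum $\Sigma\ge\max\{c_0^2,d_i/3\}$. The
other terms have a sum of at least $-3d_i/100\ge-9\Sigma/100$.
\end{proof}

\section{Simplicial cones associated with a matrix series}

Let $A_1,A_2$ be real $p\times p$ matrices and $u,v\in\R^p$, all of norm at most $1$. For a nonempty word
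$w=w_1\dots w_l$ over $\{1,2\}$ put
\[
 \psi(w)=u^\top A_{w_l}\cdots A_{w_1}v .
\]
Let $w^*$ be the word obtained by reversing $w$ and exchanging the two letters.

We use positive rational parameters chosen in this order: $\eta$ small, an integer $J$ large, $\eps$
small, and $\rho$ small. They depend on $\cB$, but not on $A_1,A_2,u,v$. The constants $C$, $c>0$ and
those in $O(\cdot)$ depend only on $\cB$. Those in $O_\eps(\cdot)$ may also depend on $\eps$. We write
$o(1)$ for a quantity of size $O(\kappa^J+J\eps)+O_\eps(\rho)$, where $\kappa$ is the constant of
Lemma~\ref{lpath} for $\cB$. Such a quantity can be made smaller than any prescribed power of $\eta$.

Let $E=\R\times F$ and let $\cA\subset E$ be the $\eps$-lift of $\cB$. We regard $H\subset F\subset E$ as
subspaces. For $x=(m,n)\in E$, the letter $h$ denotes the $H$-component of $x$. For a sign $s$ put
\[
 \xi^s=e+s\nu,\qquad \delta^s(x)=\ip{\xi^{-s}}{x}=m-s\ip{\nu}{n}.
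\]

Consider the graph on $\{0,1,2,3,4\}$ made of the two triangles $012$ and $034$. Give each ordered pair of
adjacent vertices a sign $s(\alpha,\beta)$ as follows. Put $s(0,1)=s(0,2)=+$ and $s(0,3)=s(0,4)=-$. For
$\alpha\ne0$, put $s(\alpha,0)=+$, and $s(\alpha,\beta)=-$ for the other neighbour $\beta$. A \emph{state}
is a pair $(\alpha,s)$ of a vertex and a sign. For each ordered pair of adjacent vertices, draw an arrow
from $(\alpha,s(\alpha,\beta))$ to $(\beta,-s(\beta,\alpha))$, and call the first state a
\emph{predecessor} of the second. The arrows are
\begin{equation}\label{earrows}
\begin{aligned}
 &(0,+)\to(1,-)\to(2,+)\to(0,-), &\quad& (0,-)\to(3,-)\to(4,+)\to(0,+),\\
 &(0,+)\to(2,-)\to(1,+)\to(0,-), && (0,-)\to(4,-)\to(3,+)\to(0,+).
\end{aligned}
\end{equation}
If $(\alpha,s)\to(\beta,r)$ is an arrow, then so is $(\beta,-r)\to(\alpha,-s)$. A walk along the arrows
crosses the edges $12$ and $34$ alternately. We say that it spells the letter $1$ when it passes from
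vertex $1$ to vertex $2$, and the letter $2$ when it passes from $2$ to $1$. Every word can be spelled,
yet \emph{a walk that avoids some vertex contains at most six states}.

Define operators on $H$ and a vector of $H$ by
\[
 Z=\begin{pmatrix}0&A_2^\top\\A_1&0\end{pmatrix},\qquad
 N=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad g=(v,u).
\]
Put $Z_{21}=Z$, $Z_{12}=Z^\top$, $Z_{34}=Z_{43}=N$, and $Z_{\beta\alpha}=I$ on the edges containing $0$.
Put $g_{34}=g_{43}=g$, and $g_{\beta\alpha}=0$ on the other edges. For adjacent $\alpha,\beta$, with
$s=s(\alpha,\beta)$ and $s'=s(\beta,\alpha)$, define operators on $E$ by
\begin{align}
 U^0_{\beta\alpha}x&=\bigl(m+(1-\eta)\delta^s(x)\bigr)e
   -s'\bigl((1-\eta)m+\eta s\ip{\nu}{n}\bigr)\nu,\label{eU0}\\
 U_{\beta\alpha}x&=U^0_{\beta\alpha}x+\rho\bigl(Z_{\beta\alpha}h+\ip{\xi^s}{x}g_{\beta\alpha}
   +\ip{g_{\beta\alpha}}{h}\xi^{s'}\bigr).\label{eU}
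\end{align}
For distinct nonadjacent vertices put $U_{\beta\alpha}x=U^0_{\beta\alpha}x=me$. In the basis $e,\nu$, the
matrix of \eqref{eU0} is
\[
 \begin{pmatrix}2-\eta&-(1-\eta)s\\-(1-\eta)s'&-\eta ss'\end{pmatrix}.
\]
It follows that $U_{\alpha\beta}=U_{\beta\alpha}^\top$ in all cases.

Along an arrow $(\alpha,s)\to(\beta,r)$, write $x'=U_{\beta\alpha}x$, $\delta=\delta^s(x)$ and
$\delta'=\delta^r(x')$. Then
\begin{equation}\label{ewalk}
\begin{gathered}
 m'=m+(1-\eta)\delta+\rho\ip{g_{\beta\alpha}}{h},\qquad
 \delta'=\delta+2\rho\ip{g_{\beta\alpha}}{h},\\
 h'=\rho\bigl(Z_{\beta\alpha}h+(2m-\delta)g_{\beta\alpha}\bigr).
\end{gathered}
\end{equation}
Note that $NZ=\diag(A_1,A_2^\top)$, $NZ^\top=\diag(A_2,A_1^\top)$ and $Ng=(u,v)$. So, if we start with
$h=0$ and apply \eqref{ewalk} along a walk, then just before a crossing of the edge $34$ we have
\begin{equation}\label{eread}
 \ip{g}{h}=\sum_i\rho^{6|w^i|}(2m_i-\delta_i)\bigl(\psi(w^i)+\psi((w^i)^*)\bigr).
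\end{equation}
Here $i$ runs over the earlier crossings of $34$, $m_i$ and $\delta_i$ are the values just before crossing
$i$, and $w^i$ is the word spelled since then.

Let $U$ and $U^0$ be the symmetric operators on $E^5$ with the above blocks and zero diagonal blocks. Put
\[
 G=(I+\rho U)^{-1}=I-\rho U^0+O(\rho^2),
\]
and give $E^5$ the scalar product $\ip{x}{y}_G=\ip{x}{Gy}$. The cone associated with $\psi$ is
\begin{equation}\label{eK}
 K_\psi=\{x\in E^5:\ \ip{a}{(Gx)_\beta}\ge0\ \text{ for all }a\in\cA,\ 0\le\beta\le4\}.
\end{equation}
It is simplicial, and its facet normals are the vectors of $\cA$ placed in one of the five blocks.
All projections in $E^5$ refer to $\ip{\cdot}{\cdot}_G$.

We call the projection onto a facet hyperplane of block $\beta$ an \emph{update of $\beta$}. It changes
only $x_\beta$, by a multiple of some $a\in\cA$, and the new point $x'$ satisfies
$\ip{a}{(Gx')_\beta}=0$. Therefore
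\begin{equation}\label{eupdate}
 x'_\beta=\Pi_ax_\beta+(I-\Pi_a)f,\qquad
 f=\rho\sum_{\alpha\ne\beta}U^0_{\beta\alpha}x_\alpha+O(\rho^2\|x\|).
\end{equation}

For $z\in E$, let $\iota_\alpha(z)\in E^5$ have the block $z$ in position $\alpha$ and the block
$\rho U_{\beta\alpha}z$ in each position $\beta\ne\alpha$. Then $G\iota_\alpha(z)$ has the block $z$ in
position $\alpha$ and zeros elsewhere. Hence $\iota_\alpha(E)$ is the intersection of the facet hyperplanes
of the other four blocks, and the projection onto it is $x\mapsto\iota_\alpha(x_\alpha)$.

Finally, let $\cW$ be the set of words
\begin{equation}\label{eW}
 222\;\mathrm c(i_1)\cdots\mathrm c(i_l)\;2,\qquad l\ge1,\quad 1\le i_1,\dots,i_l\le7,\quad
 \mathrm c(i)=(12)^i2 .
\end{equation}
Such a word does not contain $11$, and it contains $222$ only at its two ends.

\begin{proposition}\label{pno}
Suppose that $\psi$ vanishes outside $\cW$ and that $\psi(w)<0$ for some $w$. Then $P_{K_\psi}$ is not
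$L$-isotone for any pointed cone $L\ne\{0\}$.
\end{proposition}

\begin{proof}
Suppose that such an $L$ exists. The cones $L_\alpha=\iota_\alpha^{-1}(L)$ are pointed, and
$U_{\beta\alpha}L_\alpha\subset L_\beta$ by Lemma~\ref{lfacet}. The edges of $K_\psi$ span $E^5$, so $L$
has a nonzero projection onto the line of some edge. Replacing $L$ by $-L$ if necessary, we find that
$L$ contains this edge. It is generated by some $\iota_\alpha(z)$, where $z=(m,n)\ne0$ and
$\|n\|\le C\eps m$ by Lemma~\ref{llift}(1). For $\beta\notin\{0,\alpha\}$, the vector
$U_{\beta\alpha}z\in L_\beta$ has a positive first coordinate. Applying the maps of the nonadjacent pairs,
we obtain $e\in L_\gamma$ for all $\gamma\ne0$.

Start from $e\in L_4$ in the state $(4,+)$, so that $m=\delta=1$ and $h=0$. Follow a walk that spells
$(21)^k\,w\,121212\cdots$. This infinite word does not contain $11$, so it has no factor $w'$ with
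$(w')^*\in\cW$. Its only factor in $\cW$ is the displayed occurrence of $w$. Hence \eqref{eread} vanishes
at every crossing except the one after $w$, where it has at most one nonzero term. Until then $\delta=1$,
and $m$ grows by $1-\eta$ at each step. So that term tends to $-\infty$ as $k\to\infty$. For large $k$ it
makes $\delta$ negative, and $\delta$ is constant afterwards. By \eqref{ewalk}, $m\to-\infty$. Thus $L_3$
contains a vector with $m<0$, and applying $U_{13}$ gives $-e\in L_1$. This contradicts pointedness.
\end{proof}

\section{Construction of an isotone order}

To find an invariant cone we must control arbitrary sequences of updates. The plan is to show that
$\delta^r(x_\beta)$ can be small only if block $\beta$ has received its value along an arrow. We then
subtract the contribution of the block at the tail of that arrow. The remainder evolves without that block,
so it cannot follow the arrows for long, and this leaves a definite margin.

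For $x\in E^5$ write $x_\alpha=(m_\alpha,n_\alpha)$ and $M=\sum_\alpha m_\alpha$. Let
\[
 X_0=\{x\in E^5:\ 1\le m_\alpha\le2,\ \|n_\alpha\|\le\eta\ \text{ for all }\alpha\}.
\]
A \emph{trajectory} is a sequence $x(0),x(1),\dots$ with $x(0)\in X_0$ in which every step is an update,
with at most one exception. The exception is the \emph{removal} $x\mapsto x-\iota_\alpha(x_\alpha)$ of a
block $\alpha$. It is allowed only when $m_\alpha\le4\rho M$. The removed block is never updated again,
so it stays zero. A block that has not yet been removed is \emph{present}. Every step is an orthogonal
projection, so $\|x(k)\|_G$ is nonincreasing.

Put $\omega=\eta^5$. Each state gets a \emph{tolerance} $\tau(\beta,s)$. For a trajectory without removal,
all tolerances equal $\omega$. If the trajectory removes $\alpha$ at some time, then
$\tau(\beta,s)=7^\ell\omega$, where $\ell$ is the largest number of states in a walk that ends at
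$(\beta,s)$ and avoids the vertex $\alpha$. Here $\ell\le6$, and $\ell=0$ if $\beta=\alpha$. Write
$\tau_{\alpha\beta}=\tau(\alpha,s(\alpha,\beta))$ for adjacent vertices, and $\tau_{\alpha\beta}=0$
otherwise. A point of the trajectory is \emph{regular} if each present block $\beta$ satisfies
\begin{align}
 &m_\beta\ge\rho\sum_{\alpha\ne\beta}(1-\tau_{\alpha\beta})m_\alpha-\omega\rho M
 \quad\text{and}\quad m_\beta\ge\rho M/2>0,\tag{R1}\\
 &\dist(n_\beta,m_\beta\Omega)\le\sqrt\eta\,m_\beta,\tag{R2}\\
 &\delta^s(x_\beta)\ge-\tau(\beta,s)m_\beta\quad\text{for }s=\pm.\tag{R3}
\end{align}
The point $x(0)$ is regular. At a regular point $\|n_\beta\|\le2m_\beta$, so $M$, $\|x\|$ and $\|x\|_G$
are comparable up to absolute constants.

\begin{lemma}\label{lmain}
Let $T\ge1$ and suppose that $x(0),\dots,x(T-1)$ are regular. Let $\beta$ be present at time $T$ and let
$r$ be a sign.
\begin{enumerate}
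 \item Conditions {\rm(R1)} and {\rm(R2)} hold for $\beta$ at time $T$.
 \item We have $\delta^r(x_\beta(T))\ge-(3\tau^*+4\omega)m_\beta(T)$, where $\tau^*$ is the largest
 tolerance of a predecessor of $(\beta,r)$.
 \item Suppose that $\delta^r(x_\beta(T))\le\eta^tm_\beta(T)$ with $t\in\{2,4\}$. Then $\beta$ has been
 updated. If $l\le T$ is the time of its last update, then $(\beta,r)$ has a predecessor $(\alpha,s)$ such
 that $\alpha$ is present at time $l$ and
 \[
  \delta^s(x_\alpha(l))\le7\eta^{t-1}m_\alpha(l),\qquad m_\beta(T)\le4\rho M(l).
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a comparison path.} Fix any $j<T$. For $j\le k\le T$, let $\hat x_\alpha(k)$ be the unforced
$\cA$-path from $x_\alpha(j)$ that follows the updates of $\alpha$ and is idle at other times. A removal
after time $j$ changes the removed block by $O(\rho M(j))$ and the other blocks by $O(\rho^2M(j))$. So
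\eqref{eupdate} and Lemma~\ref{lpath}(3) give $x_\alpha(k)=\hat x_\alpha(k)+O_\eps(\rho M(j))$. Applying
them once more, we get
\begin{equation}\label{ez}
 x_\beta(T)=z(T)+O_\eps(\rho^2M(j)),
\end{equation}
where $z$ is the forced $\cA$-path from $z(j)=x_\beta(j)$ that follows the updates of $\beta$ and has
forcing
\[
 f(k)=(f_e(k),f_F(k))=\rho\sum_{\alpha\ne\beta}U^0_{\beta\alpha}\hat x_\alpha(k).
\]
Split $x_\alpha(j)$ into $m_\alpha(j)e$ and $(0,n_\alpha(j))$, and apply Lemma~\ref{llift} to the two
parts. This gives
\begin{equation}\label{emodel}
 \hat x_\alpha(k)=(\mu_\alpha(k),\tilde n_\alpha(k))+O(\eps m_\alpha(j)).
\end{equation}
Here $\mu_\alpha$ is the first coordinate of the path from $m_\alpha(j)e$, so it is nonnegative and
nonincreasing, and $\tilde n_\alpha$ is the corresponding $\cB$-path from $n_\alpha(j)$. Put
$S(k)=\sum_{\alpha\ne\beta}(1-\tau_{\alpha\beta})\mu_\alpha(k)$. The same lemma, together with the factor
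$\eta$ in \eqref{eU0}, gives
\begin{equation}\label{evar}
 \eps\|f_F(k)-f_F(k-1)\|\le C\eta\rho\bigl(S(k-1)-S(k)\bigr)+\eps\rho\sigma_k,
\end{equation}
where $\sigma_k\ge0$ and $\sum_k\sigma_k\le CM(j)$. Sums over $k$ run over $j<k\le T$.

\medskip
\emph{Step 2: proof of {\rm(R1)}.} A step from a regular point changes $M$ by $o(1)M$, because the vectors
of $\cA$ have first coordinate $\eps$. In particular, $M(T)>0$. Let $j<T$ be the last time with
$M(j)\ge8M(T)$, or $j=0$ if there is no such time. Then $M(j)\le16M(T)$.

Apply \eqref{eforced} to $z$ and write $R_k^\top e=(\lambda_k,y_k)$. By Lemma~\ref{llift}(1), we have
$0\le\lambda_j\le\dots\le\lambda_T=1$, $\|y_k\|\le C\eps\lambda_k$ and $y_T=0$. Thus
\[
 \ip{e}{z(T)}\ge(1-C\eps)\lambda_jm_\beta(j)+\sum_k(\lambda_k-\lambda_{k-1})f_e(k)
 +\sum_k\ip{y_k-y_{k-1}}{f_F(k)}.
\]
Only the update times $k$ of $\beta$ contribute to these sums. At such a time the other blocks are those of
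the regular point $x(k-1)$. So \eqref{eU0} and (R3) give $f_e(k)\ge\rho S(k)-o(1)\rho M(j)$. Put
\[
 \Delta=\sum_k\lambda_{k-1}\bigl(S(k-1)-S(k)\bigr)\ge\lambda_j\bigl(S(j)-S(T)\bigr).
\]
By summation by parts, the first sum is at least $\rho(S(T)-\lambda_jS(j)+\Delta)-o(1)\rho M(j)$. By
summation by parts and \eqref{evar}, the second is at least $-C\eta\rho\Delta-o(1)\rho M(j)$. We may assume
$C\eta\le1/4$, and so
\[
 m_\beta(T)\ge\rho S(T)+\lambda_j\Bigl[(1-C\eps)m_\beta(j)-\frac\rho4\bigl(S(j)+3S(T)\bigr)\Bigr]
 -o(1)\rho M(T).
\]
The bracket is nonnegative. If $M(j)\ge8M(T)$, this follows from $m_\beta(j)\ge\rho M(j)/2$,
$S(j)\le M(j)$ and $S(T)\le(1/8+o(1))M(j)$. If $j=0$, it follows from $m_\beta(0)\ge1$ and $S\le10$.
Since $\mu_\alpha(T)=m_\alpha(T)+o(1)M(T)$ for every $\alpha$, we obtain the first inequality of (R1).
We also get $m_\beta(T)\ge\rho(M(T)-m_\beta(T))-C\omega\rho M(T)$, which gives the second.

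\medskip
\emph{Step 3: proof of {\rm(R2)}.} We choose a new $j$. Let it be the last time such that the updates of
$\beta$ in $(j,T]$ can be divided into $J$ consecutive groups, each using all of $\cA$. If there is no such
time, let $j=0$. For the rest of the proof, $m_\alpha$ means $m_\alpha(j)$, and $\bar m=m_\beta(j)$. By
(R1) at time $j$,
\begin{equation}\label{emass}
 \rho M(j)\le2\bar m,\qquad \rho\sum_{\alpha\ne\beta}m_\alpha\le(1+C\omega)\bar m .
\end{equation}
In particular, $\|f(k)\|\le C\bar m$.

Write $z(k)=(z_e(k),z_F(k))$ and $m^*=\max_{j\le k\le T}|z_e(k)|\ge\bar m$. A step with $a=(\eps,b)$
moves $z_F$ along $b$ and ends with $\ip{b}{z_F-f_F}=-\eps(z_e-f_e)$. So $z_F$ is a forced $\cB$-path with
forcing $f_F+O(\eps m^*)$, and $\|z_F(k)\|\le C(\bar m+\eps m^*)$ by Lemma~\ref{lpath}(3). The interval
$(j,T]$ splits into at most $2J+1$ pieces, each of which omits a vector of $\cA$. Proper subsets of $\cB$
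are independent, so within one piece the displacement of $z_e$ is at most $C\eps$ times that of $z_F$.
Hence $|z_e(k)-\bar m|\le CJ\eps(\bar m+\eps m^*)$. It follows that $m^*\le2\bar m$ and, by \eqref{ez},
\begin{equation}\label{eslow}
 m_\beta(T)=(1+o(1))\bar m .
\end{equation}

If there are fewer than $J$ groups, then $j=0$, $\bar m\ge1$ and $f=O(\rho)$. So
$\|n_\beta(T)\|\le2\eta m_\beta(T)$. In this case (R2) and item 2 hold, and the hypothesis of item 3 fails.

Assume now that there are $J$ groups. From here on, let $R_k$ be the product of the $\cB$-projections
belonging to the updates of $\beta$ in $(k,T]$, so that $\|R_j\|\le\kappa^J$. Summation by parts gives
\begin{align*}
 \sum_k\mu_\alpha(k)(R_k-R_{k-1})\nu
 &=\mu_\alpha(T)\nu+\sum_k\bigl(\mu_\alpha(k-1)-\mu_\alpha(k)\bigr)R_{k-1}\nu-m_\alpha R_j\nu\\
 &=m_\alpha(\chi_\alpha-R_j\nu),
\end{align*}
where $\chi_\alpha$ is a convex combination of the vectors $R_k\nu$. Thus $\chi_\alpha\in\Omega$, and
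$-1/100\le\ip{\nu}{\chi_\alpha}\le1$ by (Q). From \eqref{eforced}, \eqref{eU0}, \eqref{ez} and
\eqref{emodel} we get
\begin{equation}\label{efast}
 n_\beta(T)=-\rho\sum_{\alpha\text{ adjacent to }\beta}s(\beta,\alpha)
 \bigl((1-\eta)m_\alpha\chi_\alpha+\eta\phi_\alpha\bigr)+o(1)\bar m,
\end{equation}
where
\[
 \phi_\alpha=s(\alpha,\beta)\sum_k\ip{\nu}{\tilde n_\alpha(k)}(R_k-R_{k-1})\nu .
\]
Lemma~\ref{lpath}(3) gives $\|\phi_\alpha\|\le Cm_\alpha$. Since $\Omega$ is convex and symmetric,
\eqref{emass}--\eqref{efast} show that $\dist(n_\beta(T),m_\beta(T)\Omega)\le C\eta\bar m$. This proves
(R2).

\medskip
\emph{Step 4: proof of items 2 and 3.} By \eqref{eslow} and \eqref{efast},
\[
 \delta^r(x_\beta(T))=\bar m-\rho\sum_{\alpha\ne\beta}m_\alpha+\rho\sum_{\alpha\ne\beta}D_\alpha
 +o(1)\bar m,
\]
where $D_\alpha=m_\alpha$ if $\alpha$ is not adjacent to $\beta$, and otherwise
\[
 D_\alpha=m_\alpha+r\,s(\beta,\alpha)
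 \bigl((1-\eta)m_\alpha\ip{\nu}{\chi_\alpha}+\eta\ip{\nu}{\phi_\alpha}\bigr).
\]
If $s(\beta,\alpha)=r$, then $D_\alpha\ge m_\alpha/2$. If $s(\beta,\alpha)=-r$, then $(\alpha,s)$ with
$s=s(\alpha,\beta)$ is a predecessor of $(\beta,r)$. With $q_k=\ip{\nu}{R_k^\top\nu}$, we then have
\[
 D_\alpha\ge\eta\sum_k(q_k-q_{k-1})\bigl(m_\alpha-s\ip{\nu}{\tilde n_\alpha(k)}\bigr)-o(1)m_\alpha .
\]
Let $l$ be the time of the last update of $\beta$. Call $\alpha$ \emph{quiet} if $s(\beta,\alpha)=-r$ and
$\alpha$ is not updated in $(j,l]$. For a quiet $\alpha$, the last sum equals $(1-q_j)\delta_\alpha$, where
$\delta_\alpha=\delta^s(x_\alpha(j))$. If $\alpha$ is updated in $(j,l]$, replace $n_\alpha(j)$ by the
nearest point of $m_\alpha\Omega$. By (R2) and Lemma~\ref{lpath}(1), this changes the sum by at most
$C\sqrt\eta\,m_\alpha$. Lemma~\ref{lkernel} then shows that the sum is at least $c_0^2m_\alpha/4$.

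Consequently, $D_\alpha-\tau_{\alpha\beta}m_\alpha\ge c\eta m_\alpha$ for every $\alpha\ne\beta$ that is
not quiet. By (R1), the number
\[
 X=\bar m-\rho\sum_{\alpha\ne\beta}(1-\tau_{\alpha\beta})m_\alpha+\omega\rho M(j)
\]
is nonnegative. Using \eqref{emass}, we arrive at
\begin{equation}\label{ekey}
 \delta^r(x_\beta(T))\ge X+c\eta\rho\sum_{\alpha\ne\beta\text{ not quiet}}m_\alpha
 +\rho\sum_{\alpha\text{ quiet}}(\eta\delta_\alpha-\tau_{\alpha\beta}m_\alpha)-3\omega\bar m .
\end{equation}
For a quiet $\alpha$ we have $\delta_\alpha\ge-\tau_{\alpha\beta}m_\alpha$ and
$\tau_{\alpha\beta}\le\tau^*$. So item 2 follows from \eqref{emass}, \eqref{eslow} and \eqref{ekey}.

All tolerances are $O(\eta^5)$. Under the hypothesis of item 3, \eqref{ekey} therefore gives
\[
 X+c\eta\rho\sum_{\alpha\ne\beta\text{ not quiet}}m_\alpha
 +\eta\rho\sum_{\alpha\text{ quiet}}\max\{\delta_\alpha,0\}\le2\eta^t\bar m .
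\]
Hence $\rho\sum_{\alpha\ne\beta}m_\alpha\ge\bar m-X\ge(1-2\eta^2)\bar m$, and the blocks that are not quiet
contribute only $O(\eta)\bar m$ to this sum. There are at most two quiet blocks, so one of them satisfies
$\rho m_\alpha\ge\bar m/3$. For this block, $\delta_\alpha\le6\eta^{t-1}m_\alpha$ and $m_\alpha\ge M(j)/6$.
It is not updated in $(j,l]$, and it is too large to be removed there. Thus it is present at time $l$, and
$x_\alpha(l)=x_\alpha(j)+O(\rho^2M(j))$. This gives $\delta^s(x_\alpha(l))\le7\eta^{t-1}m_\alpha(l)$ and
$m_\beta(T)\le4\rho m_\alpha(l)\le4\rho M(l)$.
\end{proof}

\begin{proposition}\label{pyes}
If $\psi(w)\ge0$ for all nonempty words $w$, then $P_{K_\psi}$ is $L$-isotone for some proper cone $L$.
\end{proposition}

\begin{proof}
Along any walk, start with $h=0$ and apply $h\mapsto\rho(Z_{\beta\alpha}h+2g_{\beta\alpha})$ at each passage
from a vertex $\alpha$ to a vertex $\beta$. Then always $\|h\|\le4\rho$. Let $Y(\beta,s)$ be the set of the
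vectors $\xi^s+h$ obtained from the walks that end at $(\beta,s)$. The walk with no arrows gives
$\xi^s\in Y(\beta,s)$. Formula \eqref{eread} holds for this recursion with $2$ in place of $2m_i-\delta_i$.
So $\ip{g}{h}\ge0$ before every crossing of $34$. By \eqref{eU}, each arrow $(\alpha,s)\to(\beta,r)$
therefore satisfies
\begin{equation}\label{eY}
 U_{\beta\alpha}Y(\alpha,s)\subset Y(\beta,r)+\R_+\xi^{-r}.
\end{equation}

We claim that every point of a trajectory without removal is regular and satisfies
\begin{equation}\label{eexact}
 \ip{y}{x_\beta}\ge0\qquad\text{for all $\beta$ and all }y\in Y(\beta,+)\cup Y(\beta,-).
\end{equation}
This holds at time $0$. Assume it before time $T$. Condition \eqref{eexact} implies (R3), and
Lemma~\ref{lmain}(1) gives (R1) and (R2). So we only have to check \eqref{eexact} for the block $\beta$
updated at time $T$. Let $y\in Y(\beta,-r)$. Then
\begin{equation}\label{eclose}
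 \ip{y}{(m,n)}\ge\delta^r(m,n)-8\rho m\qquad\text{whenever }\|n\|\le2m .
\end{equation}
We may therefore assume that $\delta^r(x_\beta(T))\le\eta^4m_\beta(T)$.

Lemma~\ref{lmain}(3) with $t=4$ gives a predecessor $(\alpha,s)$ of $(\beta,r)$ with
$\delta^s(x_\alpha(T))\le\eta^2m_\alpha(T)$. Apply it again, now to $(\alpha,s)$ and with $t=2$. At the
time $l<T$ of the last update of $\alpha$, we get $m_\alpha(l)=m_\alpha(T)\le4\rho M(l)$ and
\begin{equation}\label{eback}
 \delta^{s'}(x_{\alpha'}(l))\le7\eta\,m_{\alpha'}(l)\quad
 \text{for some predecessor $(\alpha',s')$ of $(\alpha,s)$.}
\end{equation}

Form a second trajectory by inserting the removal of $\alpha$ immediately after time $l$. Updates of the
other blocks fix $\iota_\alpha(E)$ pointwise, so its last point is
\[
 x'=x(T)-\iota_\alpha(x_\alpha(T)).
\]
Its points up to time $l$ are regular, since the tolerances have not decreased. The new tolerances satisfy
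$\tau\ge3\tau^*+4\omega$ at every state whose vertex is not $\alpha$. By induction and
Lemma~\ref{lmain}(1,2), all later points of the second trajectory are regular too. We show that
\begin{equation}\label{emargin}
 \delta^r(x'_\beta)>\eta^4m'_\beta .
\end{equation}

Suppose not. The last step updates $\beta$, so Lemma~\ref{lmain}(3) gives a predecessor $(\gamma,s'')$ of
$(\beta,r)$ with $\gamma\ne\alpha$ and $\delta^{s''}(x'_\gamma)\le\eta^2m'_\gamma$. Thus $(\beta,r)$ has two
predecessors. By \eqref{earrows}, $\beta=0$, $s=s''=+$, and $\{\alpha,\gamma\}$ is $\{1,2\}$ or $\{3,4\}$.
The only predecessor of $(\gamma,+)$ is $(\alpha,-)$. By Lemma~\ref{lmain}(3) with $t=2$, the last update
of $\gamma$ took place while $\alpha$ was present. Hence
\[
 x'_\gamma=x_\gamma(l)-\rho U_{\gamma\alpha}x_\alpha(l)=x_\gamma(l)+O(\rho\,m_\gamma(l)),
\]
where we used $m_\alpha(l)\le4\rho M(l)\le8m_\gamma(l)$. So $\delta^+(x_\gamma(l))\le2\eta^2m_\gamma(l)$.
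On the other hand, the only predecessor of $(\alpha,+)$ is $(\gamma,-)$, and \eqref{eback} gives
$\delta^-(x_\gamma(l))\le7\eta\,m_\gamma(l)$. These two bounds contradict $\delta^++\delta^-=2m$. This
proves \eqref{emargin}.

Now
\[
 \ip{y}{x_\beta(T)}=\ip{y}{x'_\beta}+\rho\ip{U_{\alpha\beta}y}{x_\alpha(T)}.
\]
The first term is positive by \eqref{eclose} and \eqref{emargin}. For the second, apply \eqref{eY} to the
reversed arrow $(\beta,-r)\to(\alpha,-s)$. It gives $U_{\alpha\beta}y\in Y(\alpha,-s)+\R_+\xi^s$. Since
$x_\alpha(T)=x_\alpha(T-1)$, the second term is nonnegative by the induction hypothesis. The claim follows.

Let $L$ be the closed convex cone generated by the points of all trajectories without removal. It is
invariant under all updates. It has nonempty interior because it contains $X_0$. It is pointed because its
points satisfy $\|n_\alpha\|\le2m_\alpha$ for every $\alpha$. By Lemma~\ref{lfacet}, $P_{K_\psi}$ is
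$L$-isotone.
\end{proof}

\section{Undecidability}

An instance of Post's correspondence problem with seven pairs consists of words $a_i,b_i$ over $\{1,2\}$,
for $1\le i\le7$. A solution is a nonempty sequence $i_1,\dots,i_l$ with
$a_{i_1}\cdots a_{i_l}=b_{i_1}\cdots b_{i_l}$. Matiyasevich and S\'enizergues \cite{MS} proved that no
algorithm decides whether a solution exists. From now on, $\R^d$ has its standard scalar product.

\begin{theorem}\label{tmain}
From an instance of Post's problem with seven pairs one can compute a simplicial cone $K\subset\R^{4840}$
with integer generators such that:
\begin{enumerate}
 \item If the instance has no solution, then $P_K$ is $L$-isotone for some proper cone $L$.
 \item If it has a solution, then $P_K$ is not $L$-isotone for any pointed cone $L\ne\{0\}$.
\end{enumerate}
Consequently, for each fixed $d\ge4840$, no algorithm decides whether the projection onto a given simplicial
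cone in $\R^d$ with integer generators is isotone with respect to some proper cone.
\end{theorem}

\begin{proof}
Read words over $\{1,2\}$ as numbers in base $3$. Different words give different numbers. Appending the pair
$(a_i,b_i)$ acts on the values $(a,b)$ of a pair of words by an affine map. It therefore acts on
$(1,a,b,a^2,ab,b^2)$ by an integer $6\times6$ matrix $B_i$. For suitable integer vectors $u_0,v_0$,
\[
 u_0^\top B_{i_l}\cdots B_{i_1}v_0=(a-b)^2-1,
\]
where $a$ and $b$ are the values of $a_{i_1}\cdots a_{i_l}$ and $b_{i_1}\cdots b_{i_l}$. This number is
negative exactly for the solutions.

The set $\cW$ is recognized by a deterministic automaton with $20$ states, in which some transitions are
undefined. Four states record the prefixes of the initial $222$, including the empty one. Fourteen record
the nonempty prefixes of $(12)^7$. One records that a word $\mathrm c(i)$ has just been completed, and one
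is accepting. Let $A_1,A_2$ be its transition matrices, with each transition replaced by a $6\times6$ block.
The block is $B_i$ for the transition that completes $\mathrm c(i)$, and $I$ for all others. Let $v$ have
the block $v_0$ at the initial state, and let $u$ have the block $u_0$ at the accepting state, with zeros
elsewhere. Then $p=120$, the series $\psi$ vanishes outside $\cW$, and its value on \eqref{eW} is
$u_0^\top B_{i_l}\cdots B_{i_1}v_0$. Divide $A_1,A_2,u,v$ by a large integer to make their norms at most
$1$. This does not change the signs of $\psi$. By Propositions~\ref{pno} and~\ref{pyes}, the cone $K_\psi$
has properties 1 and 2. Its dimension is $5(2p+2)=1210$. The frame $\cB$ and the parameters are fixed
rational data, independent of the instance. So $G$ and the generators of $K_\psi$ are rational and
computable.

It remains to pass to the standard scalar product. Over $\mathbb Q$, the matrix $G$ is congruent to a
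diagonal matrix with positive entries. Each entry $t$ is a sum of four rational squares, so the matrix
$\Theta$ of multiplication by a suitable rational quaternion satisfies $\Theta^\top\Theta=tI_4$. Hence we
can compute an invertible rational matrix $R$ with $R^\top R=\diag(G,G,G,G)$. Let $K=R(K_\psi^4)$, and clear
the denominators of its generators. Then $K$ is isometric to the orthogonal product of four copies of
$K_\psi$.

If $P_{K_\psi}$ is $L$-isotone, then the projection onto $K_\psi^4$ is $L^4$-isotone. Conversely, suppose
that the projection onto $K_\psi^4$ is $L'$-isotone, with $L'\ne\{0\}$ pointed. By Lemma~\ref{lfacet}, the
projection of $L'$ onto each factor equals its intersection with that factor. This is a pointed cone
invariant under the facet projections of $K_\psi$, and it is nonzero for at least one factor. So $K$ has
properties 1 and 2. The same argument shows that $K\times\R_+^{d-4840}$ admits a proper ordering cone if
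and only if $K$ does.
\end{proof}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial
inequalities with real coefficients. Polyhedral, Lorentz, extended Lorentz and semidefinite cones are
semialgebraic, and so are their products, sections and linear images.

\begin{theorem}\label{twild}
There are infinitely many simplicial cones $K\subset\R^{4840}$ with integer generators such that $P_K$ is
isotone with respect to some proper cone, but not with respect to any nonzero pointed semialgebraic cone.
\end{theorem}

\begin{proof}
Fix the number and the degrees of the polynomials, and the Boolean formula. Consider the statement that some
choice of coefficients defines a nonzero pointed closed convex cone invariant under the facet projections
of a given integer cone $K$. It is a first-order sentence over the reals with rational coefficients, so it
is decidable by Tarski's theorem \cite{Tar}.

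Suppose that only finitely many cones had the property in the theorem. Given an instance of Post's problem,
compute the cone $K$ of Theorem~\ref{tmain}. If it is one of these finitely many cones, then the instance
has no solution. Otherwise, search in parallel for a solution and for a true sentence of the above kind.
Exactly one of the two searches terminates. This would decide Post's problem.
\end{proof}

\section{An example}

Theorem~\ref{tmain} excludes a criterion made of finitely many polynomial inequalities with rational
coefficients. The following example excludes arbitrary real coefficients. Rotations were used for a similar
purpose by Kozyakin \cite{Koz}, in the stability theory of matrix products.

Let $R_\varphi$ be the rotation of the plane through the angle $\varphi$, and let $0\le t<1$. In the proof
of Theorem~\ref{tmain} take
\[
 B_1=\dots=B_7=\diag(R_\varphi,1,0,0,0),\qquad v_0=(1,0,1,0,0,0),\qquad u_0=(1,0,t,0,0,0),
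\]
and normalize $A_1,A_2,u,v$ by one fixed integer. The value of $\psi$ on the word \eqref{eW} is a positive
multiple of $t+\cos l\varphi$. By Propositions~\ref{pno} and~\ref{pyes}, the projection onto
$G^{1/2}K_\psi\subset\R^{1210}$ is isotone with respect to some proper cone if and only if
\begin{equation}\label{ecos}
 \cos l\varphi\ge-t\qquad\text{for all }l\ge1 .
\end{equation}

\begin{theorem}\label{tsemi}
Let $d\ge1210$. The set of invertible real $d\times d$ matrices $A$ for which the projection onto $A\R^d_+$
is isotone with respect to some proper cone is not semialgebraic.
\end{theorem}

\begin{proof}
The cone $G^{1/2}K_\psi\times\R_+^{d-1210}$ has generators that depend semialgebraically on
$(\cos\varphi,\sin\varphi,t)$. Suppose that the set were semialgebraic. By Tarski's theorem, so would be the
set of points $e^{i\varphi}$ for which \eqref{ecos} holds with some $t\in[0,1)$. These points are the roots
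of unity of odd order. But a countably infinite set is not semialgebraic.
\end{proof}

\section*{Conclusions}

For a simplicial cone $K$, three versions of the isotonicity problem behave very differently. Whether $P_K$
preserves the order of $K$ itself is settled by the signs of finitely many scalar products
\cite{IN86,IN90}. After one free variable is added, an order always exists, since the projection onto
$\R\times K$ is isotone for the Lorentz cone \cite{NN13,NZ15}. Whether $P_K$ preserves the order of some
proper cone is undecidable. Hence no classification of the pairs $(K,L)$, as proposed in \cite{NZ15}, can
provide an effective test for the cones $K$ that occur. Also, no supply of semialgebraic ordering cones can
serve all of them.

We have not tried to minimize the dimensions $4840$ and $1210$. The least dimension in which the problem is
undecidable remains open.

\begin{thebibliography}{99}

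\bibitem{ADW} R.~Aharoni, P.~Duchet and B.~Wajnryb, Successive projections on hyperplanes,
\emph{J. Math. Anal. Appl.} 103 (1984), 134--138.

\bibitem{GNS} Y.~Gao, S.~Z.~N\'emeth and R.~Sznajder, The monotone extended second order cone and mixed
complementarity problems, arXiv:2103.04830.

\bibitem{GT} C.~S.~G\"unt\"urk and N.~T.~Thao, Unrestricted iterations of relaxed projections in Hilbert
space: regularity, absolute convergence, and statistics of displacements,
\emph{Pure Appl. Funct. Anal.} 8 (2023).

\bibitem{IN86} G.~Isac and A.~B.~N\'emeth, Monotonicity of metric projections onto positive cones of ordered
Euclidean spaces, \emph{Arch. Math.} 46 (1986), 568--576.

\bibitem{IN90} G.~Isac and A.~B.~N\'emeth, Every generating isotone projection cone is latticial and correct,
\emph{J. Math. Anal. Appl.} 147 (1990), 53--62.

\bibitem{Koz} V.~S.~Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized
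systems, \emph{Autom. Remote Control} 51 (1990), 754--759.

\bibitem{MS} Yu.~Matiyasevich and G.~S\'enizergues, Decision problems for semi-Thue systems with a few rules,
\emph{Theoret. Comput. Sci.} 330 (2005), 145--169.

\bibitem{Mes} R.~Meshulam, On products of projections, \emph{Discrete Math.} 154 (1996), 307--310.

\bibitem{NN13} A.~B.~N\'emeth and S.~Z.~N\'emeth, Lattice-like operations and isotone projection sets,
\emph{Linear Algebra Appl.} 439 (2013), 2815--2828.

\bibitem{NN16} A.~B.~N\'emeth and S.~Z.~N\'emeth, Order isotonicity of the metric projection onto a closed
convex cone, arXiv:1602.04743.

\bibitem{NZ15} S.~Z.~N\'emeth and G.~Zhang, Extended Lorentz cones and mixed complementarity problems,
arXiv:1405.7835.

\bibitem{NZ16} S.~Z.~N\'emeth and G.~Zhang, Extended Lorentz cones and variational inequalities on cylinders,
arXiv:1503.06119.

\bibitem{Pat} M.~S.~Paterson, Unsolvability in $3\times3$ matrices, \emph{Stud. Appl. Math.} 49 (1970),
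105--107.

\bibitem{Pro} V.~Yu.~Protasov, When do several linear operators share an invariant cone?,
\emph{Linear Algebra Appl.} 433 (2010), 781--789.

\bibitem{RSS} L.~Rodman, H.~Seyalioglu and I.~M.~Spitkovsky, On common invariant cones for families of
matrices, arXiv:0903.0444.

\bibitem{Tar} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, University of
California Press, 1951.

\end{thebibliography}

\end{document}
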